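# The Number of Three-Dimensional Popular Matchings with Cyclic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popular matchings need not exist in three-dimensional instances with cyclic preferences. We ask how many of them there can be. With $n$ agents per class and strict, possibly incomplete lists, the maximum is $2^{\Theta(n)}$, and all popular matchings can be listed in time $2^{O(n)}$. The same upper bounds hold for strongly stable matchings. More generally, in every fixed dimension and for $1\le K\le n-1$, the maximum number of matchings with unpopularity factor at most $K$ is $(K+1)^{\Theta(n)}$. If agents instead have arbitrary strict preferences over coalitions of size at most three, then a simply exponential bound holds for a fixed $K\geq 1$ exactly when $K<2$. With coalitions of size four it fails already for popularity.

## 1 Introduction

A solution concept is useful only if it narrows down the possible outcomes. In two-sided markets, stability leaves at most exponentially many of the $n!$ perfect matchings. The known proofs of this fact rest on the lattice of stable matchings, for which no three-dimensional counterpart is known. We show that majority voting is equally selective, up to the base of the exponent, in three-dimensional markets with cyclic preferences.

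### 1.1 Problem Setting

There are three classes $A,B,C$ of $n$ agents each. Members of $A$ rank members of $B$, who rank members of $C$, who in turn rank members of $A$. A matching groups agents into disjoint triples. It is *popular* if a switch to another matching never benefits more agents than it harms.

Such an instance can have $(n!)^2$ perfect matchings, and some familiar concepts retain factorially many of them. If lists are complete and identical within each class, then every perfect matching is Pareto optimal. If lists are complete and the agents in $A$ have distinct first choices, then the $n!$ perfect matchings granting these choices are weakly stable. Can there also be factorially many popular matchings? We show that there cannot, even if overturning a matching requires 99% of the votes cast.

### 1.2 Related Work

**Popularity in 3 Dimensions.** The model is due to Cseh and Peters [5], who proved that deciding the existence of a popular matching is NP-hard for incomplete lists. They also showed that none exists if $n\ge5$, lists are complete, and two classes follow master lists [5, Theorem 8]. Their proof moves almost every agent in these classes one step up her list. This shift is the starting point of our argument. Brandt and Bullinger [3] proved hardness results for popular partitions into coalitions of size at most three. To our knowledge, no simply exponential counting bound or existence algorithm was known in either model.

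**Stability in 3 Dimensions.** Weakly and strongly stable matchings can both fail to exist under complete cyclic preferences [2, 14]. Escamocher and O'Sullivan [7] found exponentially many weakly stable matchings in master list instances, and Pittel [18] gave lower bounds on the expected numbers of stable matchings in random instances.

**Counting in 2 Dimensions.** Knuth [13] asked for the maximum number of stable marriages, which is at least $2.28^n/\mathrm{poly}(n)$ [20]. Karlin, Oveis Gharan, and Weber [10] proved the first simply exponential upper bound. Palmer and Pálvölgyi [17] improved it by an entropy argument, and Kawarabayashi, Wada, and Yoneda [12] recently reached $2.999^n$. All three proofs use rotations. Kavitha [11] applied the bound of [10] to solve the popular roommates problem in simply exponential time.

**Unpopularity Factor.** This measure was introduced by McCutchen [15]. Huang and Kavitha [8] studied it in roommates instances.

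## 2 Preliminaries

### 2.1 Input and Output Formats

**Input and Notation.** Our main argument works in every fixed dimension $k\ge2$. Constants hidden by asymptotic notation depend only on $k$, unless stated otherwise. An instance has disjoint classes $V_1,\dots,V_k$ of at most $n$ agents each, with indices in $[k]=\{1,\dots,k\}$ read cyclically. For $k=3$ we call them $A,B,C$.

In a *cyclic instance*, every agent in $V_i$ strictly ranks a subset of $V_{i+1}$. A tuple $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$ is *acceptable* if each $v_i$ ranks $v_{i+1}$, who is her *partner* in the tuple. The instance is *complete* if all classes have size $n$ and every agent ranks the whole next class.

**Matchings.** A *matching* is a set of disjoint acceptable tuples. Agents compare matchings by their partners, and being unmatched is worst. When $M'$ is compared with $M$, an agent *gains* if she prefers $M'$ and *loses* if she prefers $M$.

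We will use the following observation repeatedly. In a tuple $t\notin M$, at most one agent has the same partner as in $M$, since $k-1$ partners determine the tuple.

### 2.2 Optimality Concepts

**Popularity.** For $K\ge1$, a matching $M$ is *$K$-popular* if, for every matching $M'$, the number of agents who gain is at most $K$ times the number who lose. Equivalently, the unpopularity factor of $M$ is at most $K$. *Popular* means $1$-popular. A matching $M$ is *strongly popular* if fewer agents gain than lose for every $M'\ne M$. For $k=3$, it is *$A\cup B$-popular* [5] if it is popular when only the agents in $A\cup B$ are counted.

**Stability.** A matching $M$ is *weakly stable* if there is no acceptable tuple in which every agent would gain. It is *strongly stable* if every acceptable tuple outside $M$ contains an agent who would lose.

### 2.3 Our Contribution

| Preferences | Concept | Maximum number | Reference |
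|---|---|---|---|
| cyclic, $k=3$ | popular | $2^{\Theta(n)}$ | Theorems 1, 4 |
| cyclic, $k=3$, complete | popular | $\le 2^{18n}$ | Theorem 2 |
| cyclic, $k=3$ | strongly stable or $A\cup B$-popular | $2^{O(n)}$ | Corollary 1 |
| cyclic, fixed $k$ | $K$-popular, $1\le K\le n-1$ | $(K+1)^{\Theta(n)}$ | Theorems 1, 4 |
| strict, coalition size $\le3$ | $K$-popular, fixed $K<2$ | $2^{O(n)}$ | Theorem 6 |
| strict, coalition size $\le3$ | $2$-popular | $\ge\lfloor n/3\rfloor!$ | Theorem 7 |
| strict, coalition size $\le4$ | popular | $\ge\lfloor n/4\rfloor!$ | Theorem 7 |

*Table 1. Summary of the bounds. In the last three rows, $n$ is the total number of agents.*

Section 3 gives the lower bound and an elementary upper bound for complete lists. Section 4 contains the main result, Theorem 4, and the listing algorithm. Section 5 determines how far the bound survives without cyclic preferences, and Section 6 collects open problems. The proof of our counting tool, Theorem 3, is in the Appendix.

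The constants in Theorem 4 are large. For $k=2$ it implies a simply exponential bound on the number of stable marriages without using rotations, but its base does not compete with those in [10, 12, 17].

## 3 Structural Results

We first show that $K$-popularity covers two other concepts.

**Lemma 1.** *In a three-dimensional cyclic instance, strongly stable matchings are $2$-popular and $A\cup B$-popular matchings are $3$-popular.*

*Proof.* Compare $M'$ with $M$. Every agent who gains lies in a triple of $M'\setminus M$. If $M$ is strongly stable, each such triple contains an agent who loses and at most two who gain.

Now let $M$ be $A\cup B$-popular. Suppose that $g$ agents of $A\cup B$ gain and $l$ lose, so $g\le l$. Each triple of $M'\setminus M$ contains one of these $g+l$ agents. Hence at most $g+l$ agents of $C$ gain, and at most $2g+l\le3l$ agents gain in total. ∎

Small groups with master lists give the lower bound.

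**Theorem 1.** *For $k\ge2$ and $1\le K\le n-1$, some complete $k$-dimensional cyclic instance has at least $(K+1)^{n/8}$ matchings that are $K$-popular. For $k=3$ and $K=1$ there can be at least $2^{n-1}$.*

*Proof.* Put $m=\lfloor K\rfloor+1$. Form $\lfloor n/m\rfloor$ groups with $m$ agents from every class, and one smaller group from any remaining agents. Agents of the same class and group have the same list, and this list ranks their own group first.

Let $M$ be any perfect matching that respects the groups, and compare $M'$ with it. Fix a class and a group in which somebody gains. Among the new partners of those who gain, let $v$ be the best. The agent whose partner in $M$ is $v$ belongs to the same class and group. She receives neither $v$ nor anyone better, so she loses. Thus at most $m-1\le K$ agents of this class and group gain, and at least one loses. It follows that $M$ is $K$-popular.

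There are at least $(m!)^{(k-1)\lfloor n/m\rfloor}$ such matchings. This is at least $m^{n/4}\ge(K+1)^{n/8}$, and it equals $4^{\lfloor n/2\rfloor}$ if $k=3$ and $m=2$. ∎

With complete lists, the partners of two classes can be chosen independently. This is the property behind [5, Theorem 8], and it yields a short upper bound.

**Theorem 2.** *A complete three-dimensional cyclic instance has at most $2^{18n}$ popular matchings.*

*Proof.* Let $M$ be popular, and hence perfect. For a nonempty $S\subseteq M$ and a class $X$, consider the bipartite graph on the agents of $S$ that joins each agent of $X$ to those she prefers to her partner. Let $\mu_X(S)$ be its matching number.

For distinct classes $X,Y$, extend maximum matchings of their two graphs to bijections. These bijections define a rematching of the $3|S|$ agents in which at least $\mu_X(S)+\mu_Y(S)$ gain. Therefore
$$\mu_X(S)+\mu_Y(S)\le 3|S|/2. \tag{1}$$

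Choose $X$ with $\mu_X(S)\le3|S|/4$ and delete the triples meeting a minimum vertex cover of its graph. By Kőnig's theorem, a set $S'$ of at least $|S|/4$ triples remains. In it, each agent of $X$ has her best partner among the agents of $S'$. Apply (1) to $S'$ and the other two classes, and repeat the deletion. We obtain $S''\subseteq S$ with $|S''|\ge|S|/16$ in which all agents of two classes have their best partners within $S''$. So $S''$ is determined by its agents and the names of these two classes.

Starting with $S=M$, remove such sets in rounds $1,2,\dots$, and label each agent with her round. The labels in each class sum to at most $\sum_{i\ge0}(15/16)^in=16n$. This leaves at most $\binom{16n}{n}\le(16e)^n$ labelings per class. There are at most $n$ rounds, each with three choices for the pair of classes. These data determine $M$, and $3(16e)^3<2^{18}$. ∎

## 4 Counting by Shifting

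For incomplete lists, the rematching behind (1) may be unacceptable. For $K\ge2$, the analogue of (1) says nothing even if lists are complete. We therefore replace it by a general principle: a very large family of matchings contains a member in which some set of tuples can be shifted up almost entirely.

### 4.1 Shifts

In this subsection, the acceptable tuples may be any subset of $V_1\times\dots\times V_k$. For a tuple $t$ and $P\subseteq[k]$, let $t[P]$ be the set of its agents in the classes indexed by $P$.

A *scheme* consists of $r\ge2$ disjoint nonempty sets $P_1,\dots,P_r\subseteq[k]$ and strict linear orders $>_1,\dots,>_r$ on the acceptable tuples. We call $t[P_j]$ the *$j$-th piece* of $t$.

Fix a scheme, a set $T$ of acceptable tuples, and a matching $M$. A *shift of $M$ within $T$* is a set $N\subseteq T$ together with injections $f_1,\dots,f_r\colon N\to M\cap T$ such that
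$$t[P_j]=f_j(t)[P_j]\quad\text{and}\quad t>_jf_j(t)\qquad\text{for all }t\in N,\ j\in[r].$$
In words, each piece of $t$ is taken from a tuple of $M$ and moves up in its own order. Let $s_T(M)$ be the maximum of $|N|$ over all shifts.

For $0<\delta\le1$, a family $\mathcal F$ of matchings is *$\delta$-rigid* if the following holds. For every partition of $[k]$ into at least two parts, there is a scheme whose sets $P_j$ are among these parts and for which
$$s_T(M)\le(1-\delta)\,|M\cap T|\qquad\text{for all }T\text{ and all }M\in\mathcal F.$$

**Theorem 3.** *For fixed $k$, a $\delta$-rigid family has at most $(2/\delta)^{O(n)}$ members.*

The proof passes to a large subfamily in which a little information about a random member hardly changes the probabilities of the tuples. If much of the probability mass lies on individually unlikely tuples, then the positions of their pieces in the orders $>_j$ behave almost independently. Moving every piece slightly upwards then gives a nearly perfect fractional shift. Rounding it contradicts rigidity. Hence most of the mass lies on likely tuples, and the entropy of the subfamily is small.

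### 4.2 Cyclic Preferences

**Theorem 4.** *For every $k\ge2$ there is a constant $c_k$ such that, for all $K\ge1$, a $k$-dimensional cyclic instance has at most $(K+1)^{c_kn}$ matchings that are $K$-popular.*

*Proof.* By Theorem 3, it suffices to show that the $K$-popular matchings form a $\delta$-rigid family for $\delta=1/(kK+1)$. Fix a partition of $[k]$ into at least two parts.

**Construction.** A *gap* of a part is a maximal nonempty cyclic interval of indices disjoint from it. Choose a shortest gap $\Gamma$ among all gaps of all parts, and let $P_1$ be a part of which it is a gap. Let $P_2,\dots,P_r$ be the parts meeting $\Gamma$. Put $\Gamma_1=[k]\setminus\Gamma$ and $\Gamma_j=P_j\cap\Gamma$ for $j\ge2$.

For $j\geq2$, the set $\Gamma_j$ is an interval, since otherwise $P_j$ would have a shorter gap inside $\Gamma$. Thus $\Gamma_1,\dots,\Gamma_r$ partition the cycle into intervals, and both ends of each $\Gamma_j$ lie in $P_j$. For $k=3$ we simply have $\Gamma_j=P_j$.

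Let $i_j$ be the last index of $\Gamma_j$. Define $>_j$ by sorting the acceptable tuples by the rank that their agent in $V_{i_j}$ gives to her partner, with better ranks higher. Break ties by a fixed linear order for $j=1$, and by the reverse of that order for $j\ge2$.

**Correctness.** Let $M$ be $K$-popular, let $(N,f_1,\dots,f_r)$ be a shift of $M$ within $T$, and put $m=|M\cap T|$. For $t\in N$, let $t^*$ be the tuple that agrees with $f_j(t)$ on $\Gamma_j$ for every $j$. It agrees with $t$ at both ends of every $\Gamma_j$.

Consequently, the agent of $t^*$ with index $i_j$ has the same partner as in $t$. Since $t>_jf_j(t)$, she does not lose. All remaining agents of $t^*$ keep their partners from $M$. So $t^*$ is acceptable and none of its agents loses.

Suppose that $t^*\in M$. Then $f_1(t)=f_2(t)=t^*$, so $t>_1t^*$ and $t>_2t^*$. But $t$ and $t^*$ have equal ranks at $i_1$ and at $i_2$, and the two orders break ties in opposite ways. Hence $t^*\notin M$, and some agent of $t^*$ gains.

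As the maps $f_j$ are injective, the tuples $t^*$ are disjoint. They use only agents covered by $M\cap T$. In the matching $(M\setminus T)\cup\{t^*:t\in N\}$, at least $|N|$ agents gain and exactly $k(m-|N|)$ lose. Therefore $|N|\le kK(m-|N|)$, that is, $|N|\le(1-\delta)m$. ∎

### 4.3 Listing the Matchings

Since $K$-popularity passes to submatchings on their own agents, the bound leads to an algorithm.

**Theorem 5.** *For fixed $k$ and every integer $K\ge1$, the $K$-popular matchings of a $k$-dimensional cyclic instance can be listed in time $(K+1)^{O(n)}$.*

*Proof.* To test a matching $M$, give each agent the score $1$, $0$, or $-K$ according to whether she gains, is indifferent, or loses in $M'$. Then $M$ is $K$-popular exactly if the maximum total score over all $M'$ is zero. Dynamic programming over sets of agents finds this maximum in time $2^{O(n)}$: the first agent of a set is either unmatched or in one of its acceptable tuples.

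For a set $U$ of agents, let $\mathcal L(U)$ consist of the matchings that cover exactly $U$ and are $K$-popular in the instance restricted to $U$. If $M\in\mathcal L(U)$ and $t\in M$, then $M\setminus\{t\}\in\mathcal L(U\setminus t)$, because adding $t$ to a competing matching changes no vote.

Starting from $\mathcal L(\emptyset)=\{\emptyset\}$, we can thus compute each $\mathcal L(U)$ by testing all $M\cup\{t\}$ with $t\subseteq U$ acceptable and $M\in\mathcal L(U\setminus t)$. There are at most $2^{kn}$ lists, and Theorem 4 bounds their lengths. Every $K$-popular matching of the whole instance appears in one of them, so a final round of tests completes the algorithm. ∎

**Corollary 1.** *A three-dimensional cyclic instance has $2^{O(n)}$ matchings that are popular, strongly popular, $A\cup B$-popular, or strongly stable. The matchings of each kind can be listed in time $2^{O(n)}$.*

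*Proof.* By Lemma 1, all these matchings are $3$-popular, so we filter the list from Theorem 5. Strong stability is checked triple by triple. For the other three concepts we use the dynamic program with $K=1$. For $A\cup B$-popularity, it ignores the scores in $C$. For strong popularity, it also counts the optimal solutions. ∎

## 5 Arbitrary Strict Preferences

In a *$k$-coalition game*, each of $n$ agents strictly ranks all sets of at most $k$ agents that contain her. Outcomes are partitions into such sets, and $K$-popularity is defined as before. The case $k=3$ was studied in [3].

Two agents who move together may now disagree about the move. For coalitions of size three, this disagreement matters exactly from $K=2$ onwards.

**Theorem 6.** *For $1\le K<2$, a $3$-coalition game has at most $(12/(2-K))^{O(n)}$ partitions that are $K$-popular. Its popular partitions can be listed in time $2^{O(n)}$.*

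*Proof.* Every partition is consistent with one of $6^n$ colorings, in which singletons have color $0$, each pair has colors $1,2$, and each triple has colors $3,4,5$. Fix a coloring and consider the $K$-popular partitions consistent with it. Their pairs form a family of two-dimensional matchings, and their triples form a family of three-dimensional matchings, with all tuples regarded as acceptable. By Theorem 3, it suffices to show that both families are $(2-K)/6$-rigid.

Given a partition of $[k]$ into at least two parts, where $k\in\{2,3\}$, use all its parts in the scheme. Choose one index in each part $P_j$. Let $>_j$ sort the tuples by the rank they receive from their agent with that index, with better ranks higher and ties broken arbitrarily.

Let $N$ be a shift of $M$ within $T$, and put $m=|M\cap T|$. The tuples of $N$ are disjoint. Replace $M\cap T$ by $N$ and turn the leftover agents into singletons. Preferences are strict, so each tuple of $N$ has at least two agents who gain and at most one who loses. Hence
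$$2|N|\le K\bigl(|N|+3(m-|N|)\bigr),$$
which gives
$$|N|\le\frac{3K}{2K+2}\,m\le\Bigl(1-\frac{2-K}{6}\Bigr)m.$$

The algorithm is that of Theorem 5, with coalitions in place of tuples. ∎

Neither the factor nor the coalition size can be increased.

**Theorem 7.** *Some $3$-coalition game has at least $\lfloor n/3\rfloor!$ partitions that are $2$-popular. Some $4$-coalition game has at least $\lfloor n/4\rfloor!$ popular partitions.*

*Proof.* In both games we call certain coalitions *good*. Every agent ranks her good coalitions first and being alone next.

In the first game, the good coalitions are $\{a_i,a_i',b_j\}$ for $i,j\le\lfloor n/3\rfloor$, and the agents $a_i,a_i'$ rank theirs in opposite orders. Each bijection between the indices $i$ and $j$ defines a partition $M$, in which any remaining agents are alone. An agent can gain only in a good coalition outside $M$. In such a coalition one of $a_i,a_i'$ loses and at most two agents gain. So $M$ is $2$-popular.

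In the second game, the good coalitions are $\{a_i,a_i',b_j,b_j'\}$ for $i,j\le\lfloor n/4\rfloor$. The agents $a_i,a_i'$ have opposite orders, and so do $b_j,b_j'$. Again each bijection defines a partition $M$. In every good coalition outside $M$, two agents gain and two lose. So $M$ is popular. ∎

## 6 Open Problems

The main remaining question is the base of the exponent. For complete three-dimensional instances it lies between $2$ and $2^{18}$, and we do not know whether incomplete lists allow a larger base than complete ones. For $k=3$ and large $K\ll n$, the construction in Theorem 1 gives roughly $(K/e)^{2n}$ matchings. Is $2$ the correct exponent of $K$?

Our algorithm inherits the large base of Theorem 4 in its worst-case bound. It would be useful to decide the existence of a popular matching with a small base, perhaps without listing all solutions.

## 7 Appendix

We now prove Theorem 3. Several ingredients follow established ideas. The choice of an extremal subfamily resembles the passage to spread families in [1] and the use of conditioning to remove correlations in [19]. The sampling step in Lemma 5 is Maurey's empirical method, and it plays the role of the low-complexity condition in [4]. Lemma 4 is a quantitative form of the fractional Pippenger theorem [9].

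Apart from textbook inequalities, we use only the following special case of [16, Theorem 2], which is also stated in [6, Theorem 2.1]. A hypergraph is *linear* if any two edges share at most one vertex.

**Theorem (Molloy and Reed).** *For every $r\ge2$ and all sufficiently large $\Delta$, the edges of a linear $r$-uniform hypergraph with maximum degree at most $\Delta$ can be partitioned into at most $\Delta+\Delta^{1-1/(2r)}$ matchings.*

Throughout the Appendix, let
$$\kappa=(k+1)(2k+3),\qquad \lambda=(\kappa+1)^{k-1},\qquad \theta=\frac1{2\lambda}.$$

### 7.1 Extremal Families

For a nonempty family $\mathcal G$ of matchings, let $M$ be a uniformly random member and put $x_t=\Pr(t\in M)$. We call $x_t$ the *weight* of $t$, and we ignore tuples of weight zero. For a set $T$ of tuples and a set $U$ of agents, write
$$x(T)=\sum_{t\in T}x_t,\qquad d(U)=\sum_{t\supseteq U}x_t.$$
The total weight is at most $n$. Define
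$$\Phi(\mathcal G)=\ln|\mathcal G|+\sum_tx_t^{1+\theta}.$$
The family $\mathcal G$ is *extremal* if $\Phi(\mathcal G')\le\Phi(\mathcal G)$ for every nonempty $\mathcal G'\subseteq\mathcal G$, where $\Phi(\mathcal G')$ uses the weights of $\mathcal G'$.

**Lemma 2.** *Every nonempty family $\mathcal F$ has an extremal subfamily whose weights satisfy*
$$\ln|\mathcal F|\le2n+\sum_tx_t\ln(1/x_t).$$

*Proof.* Choose a nonempty $\mathcal G\subseteq\mathcal F$ maximizing $\Phi$. Then $\ln|\mathcal F|\le\Phi(\mathcal F)\le\Phi(\mathcal G)\le\ln|\mathcal G|+n$.

A matching is determined by the tuples of the agents in $V_1$. Being unmatched contributes at most $1/e$ to the entropy of each agent's tuple. Subadditivity of entropy therefore gives $\ln|\mathcal G|\le n+\sum_tx_t\ln(1/x_t)$. ∎

**Lemma 3.** *Let $\mathcal G$ be extremal, and let $W$ be a function of $M$ with at most $e^\ell$ values. Put $X_t=\Pr(t\in M\mid W)$. If $x_t^\theta\ge p>0$ for all $t\in T$, then*
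$$\mathbb E\sum_{t\in T}|X_t-x_t|\le2\sqrt{\frac{n\ell}{\theta p}}.$$

*Proof.* The values of $W$ partition $\mathcal G$ into subfamilies $\mathcal G_w$. Averaging $\Phi(\mathcal G_w)\le\Phi(\mathcal G)$ with weights $|\mathcal G_w|/|\mathcal G|$ yields
$$\sum_t\bigl(\mathbb E X_t^{1+\theta}-x_t^{1+\theta}\bigr)\le H(W)\le\ell,$$
where $H$ denotes entropy.

The inequalities $z^\theta\ge1+\theta\ln z$ and $\ln z\ge2(1-z^{-1/2})$ imply
$$z^{1+\theta}-1-(1+\theta)(z-1)\ge\theta(z\ln z-z+1)\ge\theta(\sqrt z-1)^2$$
for $z>0$, and by continuity for $z=0$. Substitute $z=X_t/x_t$, multiply by $x_t^{1+\theta}$, and take expectations. The linear term vanishes because $\mathbb EX_t=x_t$. Summing over $t$, we obtain
$$\theta p\;\mathbb E\sum_{t\in T}\bigl(\sqrt{X_t}-\sqrt{x_t}\bigr)^2\le\ell.$$
Since $\mathbb E\sum_t(\sqrt{X_t}+\sqrt{x_t})^2\le4n$, the Cauchy–Schwarz inequality finishes the proof. ∎

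### 7.2 Rounding

**Lemma 4.** *Let $2\le r\le k$ and $0<p\le1/2$. Consider an $r$-uniform hypergraph, possibly with parallel edges, with weights $y_e\ge0$. Suppose that the edges through any vertex have total weight at most $1$, and that those through any two vertices have total weight at most $p^{2k+1}$. Then there is a matching of size at least $(1-O(p))\sum_ey_e$.*

*Proof.* We may assume that $p$ is sufficiently small in terms of $k$. Put $D=p^{-2k}$ and select each edge $e$ independently with probability $Dy_e\le p$. Discard a selected edge if it shares two vertices with another selected edge, or if one of its vertices lies in more than $(1+p)D$ other selected edges.

Given that $e$ is selected, the first event has probability at most $\binom r2p$. The number of other selected edges at a vertex has mean and variance at most $D$. By Chebyshev's inequality, the second event has probability at most $r/(p^2D)\le rp$.

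Some outcome therefore leaves at least $(1-O(p))D\sum_ey_e$ edges. They form a linear hypergraph of maximum degree at most $(1+p)D+1$. As $D^{-1/(2r)}\le p$, the theorem of Molloy and Reed partitions them into $(1+O(p))D$ matchings. The largest has the required size. ∎

### 7.3 Finding a Shift

**Lemma 5.** *Let $\mathcal G$ be extremal, let $0<p\le1/2$, and fix a scheme. Let $T$ be a set of tuples with at most $L$ distinct pieces in total. Suppose that every $t\in T$ satisfies*
$$x_t^\theta\ge p\qquad\text{and}\qquad d\bigl(t[P_i\cup P_j]\bigr)\le p^\kappa\quad\text{for all }i\ne j.$$
*Then $\mathbb E\,s_T(M)\ge x(T)-O\bigl(p(L+n)\bigr)$.*

*Proof.* Put $\varepsilon=p^{2k+3}$ and $\eta=p^\kappa=\varepsilon^{k+1}$. Every tuple in $T$ has weight at most $\eta$.

**Segments.** For each $j$ and each $j$-th piece, list the tuples of $T$ with that piece in decreasing order of $>_j$. Repeatedly cut off the shortest initial part of weight at least $p$, until less than $p$ remains. The parts cut off are the *segments of type $j$*. Segments of different types are treated as distinct objects, and segments of the same type are disjoint.

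A segment $\sigma$ has weight $q_\sigma\in[p,p+\eta]$, so the number $S$ of segments is at most $kn/p$. Call $\sigma$ *active* if it contains a tuple of $M$, and put
$$J_\sigma=|M\cap\sigma|/q_\sigma.$$
The tuples in a segment share an agent, so $|M\cap\sigma|\le1$ and $0\le J_\sigma\le1/p$.

Let $T'$ consist of those $t\in T$ that, for every $j$, lie in a type-$j$ segment directly followed by another segment of the same list. Denote that following segment by $\sigma_j(t)$, and put $e(t)=\{\sigma_1(t),\dots,\sigma_r(t)\}$. From each list we exclude only the last segment and the remainder, so
$$x(T')\ge x(T)-3pL. \tag{2}$$

View the sets $e(t)$, for $t\in T'$, as edges of weight $x_t$ in a hypergraph on the segments. It has three properties.

- **(a)** The edges through a segment $\sigma$ have total weight $w_\sigma\le p+\eta\le(1+p)p$, because their tuples lie in the preceding segment.
- **(b)** The edges through two given segments have total weight at most $\eta$, because their tuples share two pieces.
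- **(c)** Disjoint edges that consist of active segments form a shift. Indeed, let $f_j(t)$ be the tuple of $M$ in $\sigma_j(t)$. It has the same $j$-th piece as $t$ and is lower in $>_j$, and distinct edges give distinct tuples.

**Approximate independence.** For $j\in[r]$ and a set $Q$ of segments, define
$$D_j(Q)=\sum_{t\in T'}x_t\,(J_{\sigma_j(t)}-1)\prod_{i\ne j}\mathbf 1[\sigma_i(t)\in Q].$$
We claim that
$$\mathbb E\max_{j,Q}|D_j(Q)|=O(np^k). \tag{3}$$
Since $D_j(\emptyset)=0$, it suffices to bound $\mathbb E\max_Q\xi D_j(Q)$ for a fixed $j$ and a fixed sign $\xi\in\{-1,1\}$. In the proof of (3), $\sigma$ ranges over the segments of type $j$. Write
$$D_j(Q)=\sum_\sigma(J_\sigma-1)\,g_\sigma(Q),\qquad g_\sigma(Q)=\sum_{\substack{t\in T'\\ \sigma_j(t)=\sigma}}x_t\prod_{i\ne j}\mathbf 1[\sigma_i(t)\in Q].$$
By (a), we have $0\le g_\sigma(Q)\le2p$.

We first show that a small subset of $Q$ approximately determines these numbers. Let $R$ contain each element of $Q$ independently with probability $\varepsilon$. Then $\varepsilon^{1-r}g_\sigma(R)$ has mean $g_\sigma(Q)$. Its summands for $t$ and $t'$ are independent unless $e(t)$ and $e(t')$ share a segment other than $\sigma$. In that case their covariance is at most $\varepsilon^{1-r}x_tx_{t'}$. By (a) and (b), its variance is at most
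$$\varepsilon^{1-r}\cdot2p\cdot(r-1)\eta\le2kp\varepsilon=2kp^{2k+4}.$$

Put $h_\sigma(R)=\min\{2p,\varepsilon^{1-r}g_\sigma(R)\}$. Truncation does not increase the distance to $g_\sigma(Q)$, so the expectation of $\sum_\sigma|h_\sigma(R)-g_\sigma(Q)|$ is $O(Sp^{k+2})=O(np^{k+1})$. Applying Markov's inequality twice, we find for every $Q$ a set $R$ with
$$|R|\le3\varepsilon S\qquad\text{and}\qquad\sum_\sigma|h_\sigma(R)-g_\sigma(Q)|=O(np^{k+1}). \tag{4}$$

For each $M\in\mathcal G$, choose $Q$ maximizing $\xi D_j(Q)$, and let $W(M)$ be a corresponding set from (4). The number of possible values of $W$ is at most $(e/(3\varepsilon))^{3\varepsilon S}=e^\ell$, where
$$\ell=O\bigl(np^{2k+2}\ln(1/p)\bigr)=O(np^{2k+1}).$$
Let $X_t=\Pr(t\in M\mid W)$, so that $\mathbb E[J_\sigma-1\mid W]=\sum_{t\in\sigma}(X_t-x_t)/q_\sigma$. Using $|J_\sigma-1|\le1/p$ and then $h_\sigma(W)\le2q_\sigma$, we get
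$$
\begin{aligned}
\mathbb E\max_Q\xi D_j(Q)
&\le O(np^k)+\mathbb E\sum_\sigma\xi\,(J_\sigma-1)\,h_\sigma(W)\\
&\le O(np^k)+2\,\mathbb E\sum_{t\in T}|X_t-x_t|.
\end{aligned}
$$
By Lemma 3, the last term is $O(\sqrt{n\ell/p})=O(np^k)$. This proves (3).

**A fractional shift.** Put $Z=p^{1-k}\max_{j,Q}|D_j(Q)|$, so that $\mathbb EZ=O(pn)$. Now fix $M$. For every $j$ and every function $\varphi$ from the segments to $[0,1/p]$,
$$\Bigl|\sum_{t\in T'}x_t\,(J_{\sigma_j(t)}-1)\prod_{i\ne j}\varphi(\sigma_i(t))\Bigr|\le Z. \tag{5}$$
Indeed, the sum is multilinear in the values of $\varphi$, so its absolute value is maximized by a function of the form $\mathbf 1_Q/p$.

Give the edge $e(t)$ the new weight $y_t=x_t\prod_jJ_{\sigma_j(t)}$. This is positive only if all segments of $e(t)$ are active. We expand products by the identity
$$\prod_iz_i-1=\sum_i(z_i-1)\prod_{h<i}z_h.$$
Applying (5) to each term gives $\sum_ty_t\ge x(T')-kZ$.

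Let $y(\sigma)$ be the total new weight of the edges through $\sigma$. For any set $Y$ of type-$j$ segments, the same expansion gives
$$\sum_{\sigma\in Y}\bigl(y(\sigma)-J_\sigma w_\sigma\bigr)=\sum_{t\in T'}x_t\,\mathbf 1[\sigma_j(t)\in Y]\,J_{\sigma_j(t)}\Bigl(\prod_{i\ne j}J_{\sigma_i(t)}-1\Bigr)\le kZ.$$
By (a), $J_\sigma w_\sigma\le1+p$. Take for $Y$ the type-$j$ segments with $y(\sigma)>1+p$, and sum over $j$. This shows that the total excess of the loads $y(\sigma)$ over $1+p$ is at most $k^2Z$.

Remove this excess by reducing edge weights by at most $k^2Z$ in total, and then divide all weights by $1+p$. Every segment now has load at most $1$. By (b), the edges through two segments have weight at most $\eta p^{-k}\le p^{2k+1}$. The total weight is at least $(x(T')-2k^2Z)/(1+p)$.

Apply Lemma 4 to the edges of positive weight. Together with (c) and $x(T')\le n$, it gives
$$s_T(M)\ge x(T')-2k^2Z-O(pn).$$
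Taking expectations and using (2) completes the proof. ∎

### 7.4 Proof of Theorem 3

Let $\mathcal F$ be nonempty and $\delta$-rigid, and let $\mathcal G$ be the extremal subfamily from Lemma 2. For $0<p\le1/2$, put
$$T(p)=\{t: p^{2\lambda}<x_t\le p^\lambda\}.$$
Every $t\in T(p)$ has $x_t^\theta>p$. We will show that
$$x(T(p))=O(pn/\delta). \tag{6}$$

**Choosing the pieces.** Put $p_1=p$ and $p_{i+1}=p_i^{\kappa+1}$, so that $p_k=p^\lambda$. For each $t\in T(p)$, run the following process. Stage $1$ starts with the partition of $[k]$ into singletons. If at stage $i$ two parts $P,P'$ satisfy $d(t[P\cup P'])>p_i^\kappa$, merge one such pair and move to stage $i+1$. Otherwise stop.

The process stops with at least two parts. A final merge into a single part would require $x_t=d(t[[k]])>p_{k-1}^\kappa\ge p^\lambda$, which is false.

Fix a partition, and let $T$ be the set of tuples in $T(p)$ whose process stops with it. They all stop at the same stage $i$, which is determined by the number of parts. Take the scheme that rigidity provides for this partition. Then Lemma 5 applies with parameter $p_i$.

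It remains to bound the number $L$ of pieces. If $i=1$, all pieces are single agents and $L\le kn$. If $i>1$, every piece $U$ with more than one agent has $d(U)>p_{i-1}^\kappa$. For a fixed index set, the values $d(U)$ sum to at most $n$, so $L\le kn/p_{i-1}^\kappa$. In both cases $p_iL\le kpn$.

Lemma 5 and rigidity now give
$$x(T)-O(pn)\le\mathbb E\,s_T(M)\le(1-\delta)\,\mathbb E|M\cap T|=(1-\delta)\,x(T).$$
Thus $x(T)=O(pn/\delta)$. The number of partitions depends only on $k$, so (6) follows.

**Summing over the scales.** The tuples with $x_t>(\delta/2)^\lambda$ contribute at most $\lambda n\ln(2/\delta)$ to $\sum_tx_t\ln(1/x_t)$.

Every other tuple lies in $T(p)$ with $p=(\delta/2)^{2^m}$ for some integer $m\ge0$. By (6), this set has weight $O(2^{-2^m}n)$, and its tuples satisfy $\ln(1/x_t)<2^{m+1}\lambda\ln(2/\delta)$. Since $\sum_m2^m2^{-2^m}$ converges,
$$\sum_tx_t\ln(1/x_t)=O\bigl(n\ln(2/\delta)\bigr).$$
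Lemma 2 now yields $|\mathcal F|\le(2/\delta)^{O(n)}$. ∎
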